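\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{algorithm,algorithmic}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{Byzantine-Robust Wasserstein Learning With Optimal Error at Every Level of Distributional Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhou, Xu, Wang, and Tian showed how to train a Wasserstein-robust model when a fraction $\alpha<\frac13$ of the workers is byzantine. Their guarantee needs a transport penalty large enough to make the objective smooth, and its error bound is never below the gradient dissimilarity $\sigma$. We remove both limitations. Given approximate worst-case perturbations, our algorithm handles every penalty, every transport cost, and every $\alpha<\frac12$, with a stationarity error arbitrarily close to $\min\{\frac{2\alpha}{1-2\alpha},4\}\sigma$. This error is minimax optimal, including the constant, for $\alpha\le\frac14$, and within a factor of four otherwise. The same holds for our bounds on convex and strongly convex problems. We then treat the problem with a prescribed Wasserstein radius, for which the penalized problem is only a surrogate. There the two threats interact: the optimal stationarity error contains an additional term of order $\sqrt\alpha$, and for convex losses we determine the minimax excess worst-case loss exactly when $\alpha\le\frac14$.
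\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{model} trained by many workers can fail because its test data differ from its training data, or because some workers lie. Wasserstein distributionally robust optimization (DRO) addresses the first danger. Given a loss $f$, a transport cost $c$, and the empirical distribution $\hat P_N$ of $x_1,\ldots,x_N$, it solves
\begin{equation}\label{eq:hard}
\min_\theta\ \sup_{Q:\,W_c(Q,\hat P_N)\le\rho}\mathbb{E}_{z\sim Q}f(\theta;z).
\end{equation}
A common surrogate \cite{Sinha} replaces the radius $\rho$ by a penalty $\lambda$ and minimizes $F(\theta)=\frac1N\sum_j\phi_\lambda(\theta;x_j)$, where
\begin{equation}\label{eq:soft}
\phi_\lambda(\theta;x)=\sup_z\{f(\theta;z)-\lambda c(z,x)\}.
\end{equation}
The second danger is modeled by byzantine workers, whose messages are arbitrary.

Zhou \emph{et al.} \cite{Zhou} treat the two together by running gradient descent on $F$ and discarding the longest local gradients. Their main result \cite[Theorem 2]{Zhou} bounds the average of $\|\nabla F(\theta_t)\|^2$ over $T$ rounds by an $O(L_F/T)$ term plus a floor. It has three limitations.

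First, $\lambda$ must exceed the smoothness constant $L_{zz}$ of the loss in the data, and the smoothness bound $L_F$ diverges as $\lambda\downarrow L_{zz}$. A large penalty protects only against small shifts. For smaller penalties the worst-case perturbation can jump and $F$ has kinks.

Second, even with exact perturbations and the best choice of the free parameters, the floor is $(\frac{1-\alpha}{1-3\alpha}\sigma)^2$. It diverges at $\alpha=\frac13$ and does not vanish at $\alpha=0$.

Third, the theorem concerns the surrogate, and the user cannot prescribe the radius in (\ref{eq:hard}).

A better rule for aggregating gradients helps with the second limitation, but its analysis does not carry over to the first. Near a kink, two honest workers with identical data and almost optimal perturbations can report very different gradients. The honest messages then no longer form a cluster of radius $O(\sigma)$.

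\textbf{Our work.}
We screen the dual variables of a proximal subproblem. Their optimal values do form a cluster of radius $\sigma$, with or without smoothness, and the server can locate this cluster progressively. The resulting error coefficient is
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\frac{2\alpha}{1-2\alpha},\,4\Big\}.
\end{equation}
Our contributions are as follows.
\begin{enumerate}
\item For every $\lambda$ and every $\alpha<\frac12$, we reach stationarity error $\kappa\sigma+\eps$ (Theorem~\ref{th:nc}). We assume no smoothness in the data and no convexity of the cost. For 3 byzantine workers among 20, the floor drops from about $1.55\sigma$ to about $0.43\sigma$.
\item We obtain the same coefficient for convex losses without assuming bounded iterates, and for strongly convex objectives without tying $\alpha$ to the condition number (Theorems~\ref{th:cvx} and~\ref{th:sc}).
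\item We give what are, to our knowledge, the first byzantine-robust guarantees for (\ref{eq:hard}) itself (Theorem~\ref{th:hard}). They contain a new term, caused by the attackers' ability to misreport how much of the transport budget their samples use.
\item We prove matching lower bounds for all algorithms (Theorem~\ref{th:low}). For $\alpha\le\frac14$, four of our five floors are exact and the fifth is tight up to a constant.
\end{enumerate}

\textbf{Notations.}
Norms are Euclidean, $\ball(w,r)$ is a closed ball, $\Pi_X$ is the projection onto $X$, and $t_+=\max\{t,0\}$. A function $H$ is $L$-weakly convex if $H+\frac L2\|\cdot\|^2$ is convex, and $\partial H$ is its subdifferential.

\section{Related Work}
\subsection{Byzantine-Robust Optimization}
For smooth losses with mean-square dissimilarity $\sigma^2$, the optimal squared gradient error has order $\alpha\sigma^2$ when $\alpha$ is bounded away from $\frac12$ \cite{Bucket,NNM}. Later work covers dissimilarity that grows with the gradient \cite{Allouah,Ruan}, optimal oracle complexity \cite{Shi}, and acceleration \cite{Gaucher}. When every honest deviation is bounded, the better order $\alpha^2\sigma^2$ is available for smooth losses; see the aggregation bounds in \cite{Resam} and, for label poisoning, \cite{Peng}. We do not claim this order as new in the smooth case. These convergence results all use smoothness, so they do not cover small penalties or problem (\ref{eq:hard}).

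Our screening rule has two close relatives. Penalty methods \cite{RSA,Dong} bound the influence of each worker and are analyzed under strong convexity. Centered clipping \cite{History} measures gradients from a running estimate of their mean. Our lower bounds use the indistinguishability method of \cite{Bucket,Allouah}.

\subsection{Wasserstein DRO and Nonsmooth Optimization}
Under standard regularity conditions, the supremum in (\ref{eq:hard}) equals $\inf_{\lambda\ge0}\{\lambda\rho+\frac1N\sum_j\phi_\lambda(\theta;x_j)\}$ \cite{Blanchet,Sinha}. Fixing the multiplier, as in \cite{Zhou}, remains common in federated DRO even without attackers \cite{Liu}.

We borrow several tools from attack-free optimization. They are the proximal approach to weak convexity \cite{Grimmer,Davis}, its use with approximate inner maximizers \cite{Jin}, the primal-dual iteration of \cite{CP}, and local subgradient steps between communications \cite{Lan}. Our initialization is the majority-ball selection described in \cite{Hsu}, and our schedule for convex losses adapts iterative localization \cite{Feldman}.

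\section{Screened Proximal Step}\label{sec:prox}
Consider $m$ workers, of which at most $\alpha m$ are byzantine. Let $\C\subseteq\R^d$ be closed and convex. Let $H_1,\ldots,H_m$ be real functions on an open convex set containing $\C$, with mean $H$. For $L\ge0$ and $\sigma>0$, call this family \emph{$(L,\sigma)$-regular} if:
\begin{enumerate}
\item each $H_i$ is $L$-weakly convex;
\item $\|\nabla H_i-\nabla H\|\le\sigma$ almost everywhere, for each $i$;
\item for $w\in\C$ and $\delta>0$, an honest worker $i$ can compute a \emph{$\delta$-gradient}, that is, a vector $g$ such that for all $w'$,
\end{enumerate}
\begin{equation}\label{eq:oracle}
H_i(w')\ge H_i(w)+\ip{g}{w'-w}-\tfrac L2\|w'-w\|^2-\delta .
\end{equation}
Given $\theta\in\C$ and $\mu>0$, the server wants the proximal point
\begin{equation}\label{eq:p}
p=\argmin_{w\in\C}\Big\{H(w)+\frac{L+\mu}{2}\|w-\theta\|^2\Big\}.
\end{equation}
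Define $p_i$ in the same way with $H_i$ in place of $H$.

Algorithm~\ref{alg:prox} maintains an estimate $y_0$ with $\mu\|y_0-p\|\le r$. This estimate determines a ball $U$ that contains all optimal dual variables. Honest workers keep their messages in $U$, and the server screens out every message outside it. Each pass improves the estimate and so shrinks the next ball.

\begin{algorithm}[t]
\caption{$\mathbf{Screen\_Prox}(\theta,\mu,\eps)$}\label{alg:prox}
\begin{algorithmic}[1]
\STATE \textbf{Worker $i$}: report a point within $\frac{\sigma}{3\mu}$ of $p_i$
\STATE \textbf{Server}: pick a report that is within $\frac{8\sigma}{3\mu}$ of more than $m/2$ reports, and project it onto $\C$ to get $y_0$; set $r=4\sigma$
\WHILE{$r>\kappa\sigma+\eps$}
\STATE $\zeta=r-\kappa\sigma$, $\ \tau=\sigma+r$, $\ J=\lceil23\tau/\zeta\rceil$
\STATE $\eta=\frac{r}{\mu\tau}$, $\ \delta=\frac{r\tau}{4\mu J}$, $\ u_0=\mu(\theta-y_0)$
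\STATE $U=\ball(u_0,\tau)$, $\ X=\C\cap\ball(y_0,r/\mu)$
\STATE $y_{-1}=y_0$; $\ w_i=y_0$ and $u_{i,0}=u_0$ for all $i$
\FOR{$k=0,\ldots,J-1$}
\STATE \textbf{Server}: broadcast $\hat y_k=2y_k-y_{k-1}$
\STATE \textbf{Worker $i$}: set $u_{i,k+1}=0$ and $\eta'=\eta$
\WHILE{$\eta'>0$}
\STATE $s=(\text{a $\delta$-gradient of $H_i$ at $w_i$})+L(w_i-\theta)$
\STATE $u=\Pi_U\big(u_{i,k}+(\hat y_k-w_i)/\eta\big)$
\STATE $h=\min\{\eta',\,2\delta/\|s-u\|^2\}$
\STATE $w_i\leftarrow\Pi_X(w_i-h(s-u))$
\STATE $u_{i,k+1}\leftarrow u_{i,k+1}+\frac h\eta u$, $\ \eta'\leftarrow\eta'-h$
\ENDWHILE
\STATE \textbf{Worker $i$}: report $u_{i,k+1}$
\STATE \textbf{Server}: replace each report outside $U$ by $u_0$, and average the $m$ vectors to get $\bar u_{k+1}$
\STATE $y_{k+1}=\big(y_k+\eta(\mu\theta-\bar u_{k+1})\big)/(1+\eta\mu)$
\ENDFOR
\STATE $y_0\leftarrow\Pi_\C\big(\frac1J\sum_{k=1}^Jy_k\big)$, $\ r\leftarrow\kappa\sigma+0.9\zeta$
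\ENDWHILE
\RETURN $y_0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:prox}
Let the family be $(L,\sigma)$-regular, $\alpha<\frac12$, and $\eps>0$. Under any attack, Algorithm~\ref{alg:prox} uses at most $1+1200\sigma/\eps$ rounds and returns $\theta^+\in\C$ with
\begin{equation}
\mu\|\theta^+-p\|\le\kappa\sigma+\eps .
\end{equation}
Suppose also that the $H_i$ are $\Gamma$-Lipschitz, the computed $\delta$-gradients have norm at most $\Gamma$, $\mu\ge L$, and $\eps\le\sigma\le2\Gamma$. Then each honest worker computes $O(\Gamma^2/\eps^2)$ $\delta$-gradients.
\end{theorem}

The proof is in Appendix~\ref{app:prox}. In each round, every worker receives one vector and sends one vector.

\section{Problem Statement}
\textbf{Basic setting.}
Each of the $m$ workers holds $n$ of the $N=mn$ samples, and the server holds none. The cost is any function $c(z,x)\in[0,\infty]$ with $c(x,x)=0$. The supremum in (\ref{eq:soft}) runs over the points of finite cost, which lets us forbid changes of label. Let $F_i$ be the average of $\phi_\lambda(\cdot;x_j)$ over the samples of worker $i$, so that $F=\frac1m\sum_iF_i$. We write $F_i(\theta,\lambda)$ when $\lambda$ varies.

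\textbf{Learning goal.}
For a fixed penalty, the goal is to minimize $F$ over $\R^d$. As in \cite{Zhou}, $F$ includes the true data of the byzantine workers. For a prescribed radius, the goal is to minimize
\begin{equation}
R(\theta)=\min_{\lambda\in I}\{\lambda\rho+F(\theta,\lambda)\},
\end{equation}
where $I=[\lambda_c-\Lambda,\lambda_c+\Lambda]\subset[0,\infty)$ and $\Lambda>0$. This is the dual form of the objective in (\ref{eq:hard}) whenever $I$ contains an optimal multiplier. For example, $I=[0,B/\rho]$ does so if $0\le f\le B$.

\textbf{Byzantine attack.}
An unknown set $\B$ of at most $\alpha m$ workers may collude, see everything, and send anything. The remaining workers form the honest set $\M$.

\section{Proposed Algorithm}
Algorithm~\ref{alg:main} has three components.

\textbf{Gradient computation.}
For each local sample, a worker finds a point $z_j$ that attains the supremum in (\ref{eq:soft}) up to $\delta$. It then averages the vectors $\nabla_\theta f(\theta;z_j)$.

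\textbf{Robust update.}
The model moves by screened proximal steps, with $H_i=F_i$ and $\C=\R^d$.

\textbf{Radius control.}
For a prescribed radius, the multiplier becomes one more coordinate of the model. With a scale $\gamma>0$, we use
\begin{equation}\label{eq:lift}
\begin{split}
H_i(\theta,\nu)&=(\lambda_c+\gamma\nu)\rho+F_i(\theta,\lambda_c+\gamma\nu),\\
\C&=\R^d\times[-\Lambda/\gamma,\Lambda/\gamma].
\end{split}
\end{equation}
The extra gradient coordinate is the local average of $\gamma(\rho-c(z_j,x_j))$.

\begin{algorithm}[t]
\caption{Screened Proximal Training}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $\theta_0$, weights $\mu_0,\ldots,\mu_{K-1}$, accuracy $\eps'$
\FOR{$t=0,\ldots,K-1$}
\STATE $\theta_{t+1}=\mathbf{Screen\_Prox}(\theta_t,\mu_t,\eps')$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}
\subsection{Preliminaries}
\textit{Assumption 1:} For every $z$, $f(\cdot;z)$ is $L$-weakly convex, and each $\phi_\lambda(\cdot;x_j)$ is finite. Where $f$ is not differentiable, $\nabla_\theta f$ denotes any subgradient.

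\textit{Assumption 2:} For some $\sigma>0$, every $i$, and almost every $\theta$, $\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\sigma$.

\textit{Assumption 3:} For any $\delta>0$, honest workers can attain the supremum in (\ref{eq:soft}) up to $\delta$.

All three follow from Assumptions 1--4 of \cite{Zhou}, with $L$ the smoothness constant of $f$ in $\theta$ alone. In particular, \cite{Zhou} imposes the bound $\sigma$ on every sample, while we need it only for worker averages.

For an $L$-weakly convex $\Phi$ with $L>0$, we measure stationarity by
\begin{equation}
S_\Phi(\theta)=\inf_w\max\big\{\mathrm{dist}(0,\partial\Phi(w)),\,2L\|w-\theta\|\big\}.
\end{equation}
Thus $S_\Phi(\theta)\le\eps$ says that a point within $\eps/(2L)$ of $\theta$ has a subgradient of norm at most $\eps$. This is the usual notion of near-stationarity \cite{Davis}. The next two lemmas are proved in Appendix~\ref{app:lem}.

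\begin{lemma}\label{lem:reg}
Under Assumptions 1--3, the family $F_1,\ldots,F_m$ is $(L,\sigma)$-regular.
\end{lemma}

\begin{lemma}\label{lem:desc}
Let $\Phi$ be $L$-weakly convex on $\R^d$ with $\Phi(\theta_0)-\inf\Phi\le\Delta$. Let $\ell=L+\mu$, and let $p_t$ minimize $\Phi+\frac\ell2\|\cdot-\theta_t\|^2$. If $\mu\|\theta_{t+1}-p_t\|\le r$ for all $t$, then
\begin{equation}\label{eq:desc}
\frac1K\sum_{t=0}^{K-1}\|\theta_t-p_t\|^2\le\frac{2\Delta}{\ell K}+\frac{r^2}{\mu^2}.
\end{equation}
If $\mu\ge L>0$, then also $S_\Phi(\theta_t)\le\ell\|\theta_t-p_t\|$.
\end{lemma}

\subsection{Main Theorems}
Theorems~\ref{th:nc} and~\ref{th:sc} use the following parameters, with $\bar L$ specified in each statement:
\begin{equation}\label{eq:par}
\mu_t=\mu=\bar L\,(1+4\kappa\sigma/\eps),\qquad \eps'=\eps/8 .
\end{equation}

\subsubsection{Nonconvex Losses}
Our main result holds for every penalty. Its proof is in Appendix~\ref{app:nc}.

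\begin{theorem}\label{th:nc}
Let Assumptions 1--3 hold with $L>0$, and let $\alpha<\frac12$, $\eps>0$, and $F(\theta_0)-\inf F\le\Delta$ with $\Delta>0$. Run Algorithm~\ref{alg:main} with (\ref{eq:par}), $\bar L=L$, and $K\ge16\bar L\Delta/\eps^2$. It uses $O(K(1+\sigma/\eps))$ rounds, and under any attack
\begin{equation}\label{eq:nc}
\frac1K\sum_{t=0}^{K-1}S_F(\theta_t)^2\le(\kappa\sigma+\eps)^2 .
\end{equation}
If $F$ is $L_F$-smooth and we take $\bar L=L+L_F$, then (\ref{eq:nc}) holds with $\|\nabla F(\theta_t)\|$ in place of $S_F(\theta_t)$.
\end{theorem}

\subsubsection{Convex Losses}
Doubling the proximal weight at every step gives a bound on the last iterate. The proof is in Appendix~\ref{app:cvx}.

\begin{theorem}\label{th:cvx}
Let Assumptions 1--3 hold with $L=0$, let $\alpha<\frac12$, and let $F$ have a minimizer $\theta^*$ with $\|\theta_0-\theta^*\|\le D$. Take $\eps'=\eps$ and $\mu_t=2^{t+1}(\kappa\sigma+\eps)/D$. After $O(K(1+\sigma/\eps))$ rounds,
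\begin{equation}
F(\theta_K)-F(\theta^*)\le(\kappa\sigma+\eps)D+2^{-K}\Gamma D,
\end{equation}
where $\Gamma$ is the Lipschitz constant of $F$ on $\ball(\theta^*,2D)$.
\end{theorem}

\subsubsection{Strongly Convex Losses}
Here only the average $F$ needs to be convex. The proof is in Appendix~\ref{app:sc}.

\begin{theorem}\label{th:sc}
Let Assumptions 1--3 hold, let $\alpha<\frac12$, and let $F$ be $\lambda_F$-strongly convex with minimizer $\theta^*$. With (\ref{eq:par}) and $\bar L=L+\lambda_F$, after $O(K(1+\sigma/\eps))$ rounds,
\begin{equation}
\|\theta_K-\theta^*\|\le\Big(1-\frac{\lambda_F}{\mu+\bar L}\Big)^K\|\theta_0-\theta^*\|+\frac{\kappa\sigma+\eps}{\lambda_F}.
\end{equation}
\end{theorem}

\subsubsection{Prescribed Radius}
The quantity $-\partial_\lambda F_i$ is the average transport cost of the worst-case perturbations at worker $i$. We need a bound on how much it varies between workers.

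\textit{Assumption 4:} Assumptions 1--3 hold, with the same $L$ and $\sigma$, for all $\lambda$ in an open interval containing $I$. For some $\omega>0$, every $i$, and almost every such $(\theta,\lambda)$, $|\partial_\lambda F_i-\partial_\lambda F|\le\omega$.

The last condition is automatic if all finite costs are at most $\omega$. The next theorem is proved in Appendix~\ref{app:hard}, which also specifies the parameters.

\begin{theorem}\label{th:hard}
Let Assumption 4 hold and $\alpha<\frac12$. Screened proximal steps on (\ref{eq:lift}) achieve the following under any attack.

(a) Let $L>0$, $R(\theta_0)-\inf R\le\Delta$, and $K\ge16L\Delta/\eps^2$. After $O(K(1+\sigma/\eps+L\omega\Lambda/\eps^2))$ rounds,
\begin{equation}
\frac1K\sum_{t=0}^{K-1}S_R(\theta_t)^2\le\big(2\kappa\sigma+4\sqrt{\kappa L\omega\Lambda}+\eps\big)^2 .
\end{equation}

(b) Let $L=0$, and let $R$ have a minimizer within $D$ of $\theta_0$. After $O(K(1+\sigma/\eps))$ rounds,
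\begin{equation}
R(\theta_K)-\min R\le\Big(\kappa+\frac\eps\sigma\Big)(\sigma D+\omega\Lambda)+2^{-K}C_0,
\end{equation}
where $C_0$ does not depend on $K$, $\eps$, or the attack.
\end{theorem}

\noindent\textbf{Observations.}
Theorem~\ref{th:nc} also improves on \cite{Zhou} in that paper's own setting and criterion. The floor there is at least $\frac{1-\alpha}{1-3\alpha}\sigma\ge\kappa\sigma+\sigma$ in gradient norm. With $\eps=\sigma/2$, we go below it in $O(1+L_F\Delta/\sigma^2)$ rounds. Theorem~\ref{th:cvx} drops the bounded-iterate assumption of \cite[Theorem 3]{Zhou}. Theorem~\ref{th:sc} replaces the condition $\alpha<1/(1+2L_F/\lambda_F)$ of \cite[Theorem 4]{Zhou} by $\alpha<\frac12$.

\subsection{Optimality of the Errors and the Breakpoint}
Put $\kappa_0=\min\{\frac{2\alpha}{1-2\alpha},1\}$. Then $\kappa=\kappa_0$ for $\alpha\le\frac14$, and $\kappa\le4\kappa_0$ always. The following theorem allows randomization, unlimited communication, and knowledge of all parameters. Its proof is in Appendix~\ref{app:low}.

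\begin{theorem}\label{th:low}
Let $\alpha<\frac12$ with $\alpha m$ a positive integer, and let $\hat\theta$ be the output of any algorithm. Take suprema over the attacks and the instances covered by the corresponding theorem above, with $\Delta$ unrestricted. Then
\begin{align}
\sup\mathbb{E}\,S_F(\hat\theta)&\ge\kappa_0\sigma,\label{eq:l1}\\
\sup\mathbb{E}[F(\hat\theta)-\min F]&\ge\kappa_0\sigma D,\label{eq:l2}\\
\sup\mathbb{E}\|\hat\theta-\theta^*\|&\ge\kappa_0\sigma/\lambda_F.\label{eq:l3}
\end{align}
If $\rho>5\omega$, then, even when $R$ equals the objective of (\ref{eq:hard}),
\begin{align}
\sup\mathbb{E}\,S_R(\hat\theta)&\ge\max\{\kappa_0\sigma,\sqrt{\kappa_0L\omega\Lambda}\},\label{eq:l4}\\
\sup\mathbb{E}[R(\hat\theta)-\min R]&\ge\kappa_0(\sigma D+\omega\Lambda).\label{eq:l5}
\end{align}
\end{theorem}

To compare with Theorems~\ref{th:nc} and~\ref{th:hard}(a), let $\hat\theta$ be a uniformly random iterate. The optimal stationarity error is then $\Theta(\alpha\sigma)$ for a fixed penalty and, when $\rho>5\omega$, $\Theta(\alpha\sigma+\sqrt{\alpha L\omega\Lambda})$ for a prescribed radius. In particular, similar model gradients alone do not make (\ref{eq:hard}) solvable under attack.

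The breakpoint $\frac12$ cannot be raised. If half of the workers act as though the common loss were $(\theta-M)^2$ and the other half as though it were $(\theta+M)^2$, either half could be the honest one, and $M$ is arbitrary.

\subsection{Discussion}
\textbf{The cost of perturbing samples.}
Suppose that $\|\nabla_\theta f\|\le\Gamma$, $\eps\le\sigma\le2\Gamma$, and $\eps^2\le L\Delta$. By Theorem~\ref{th:prox}, the guarantee (\ref{eq:nc}) then costs $O(L\Gamma^2\Delta/\eps^4)$ local gradients per worker. This is the order that weakly convex optimization requires on a single trusted machine \cite{LiPan}. The number of rounds is $O(L\sigma\Delta/\eps^3)$, with no explicit dependence on $\lambda$ or $\Gamma$.

\textbf{Logistic regression.}
The experiments of \cite{Zhou} use the logistic loss, fixed labels, and $c=\frac12\|z-x\|^2$. The curvature in $z$ reaches $\|\theta\|^2/4$, so no penalty satisfies $\lambda>L_{zz}$ globally. Our Assumptions 1--3 hold for every $\lambda>0$. Indeed, with labels $y=\pm1$ and the binary entropy $\mathrm{Ent}$,
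\[
\phi_\lambda=\max_{a\in[0,1]}\Big\{-ay\ip{\theta}{x}+\frac{a^2\|\theta\|^2}{2\lambda}+\mathrm{Ent}(a)\Big\},
\]
which is a scalar search. Comparing the maximizer with $a=1$ gives $(1-a)(\frac{\|\theta\|^2}{2\lambda}-\|\theta\|\|x\|)\le\ln2$. Hence the gradient $-ayx+a^2\theta/\lambda$ stays within a bounded distance of $\theta/\lambda$ for every sample, and $\sigma$ is finite.

\textbf{Limitations.}
Unlike \cite{Zhou}, we need an upper bound on $\sigma$ as input, and on $D$ and $\omega$ where they appear. Assumption 3 is cheap for linear models, finite perturbation sets, and concave inner problems, but it can be intractable for general networks \cite{Sinha}. Our optimality claims concern errors and not round counts.

\section{Conclusion}
Screening dual variables makes Wasserstein-robust training resistant to any byzantine minority, for every penalty and for a prescribed radius, with optimal error. We have not determined the exact constants for $\frac14<\alpha<\frac12$ or the exact constant in Theorem~\ref{th:hard}(a). Adapting to an unknown $\sigma$ is also open.

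\appendices

\section{Proof of Theorem~\ref{th:prox}}\label{app:prox}
Let $G_i=H_i+\frac L2\|\cdot-\theta\|^2$. These functions are convex, and we write $G$ for their mean. Put $u^*=\mu(\theta-p)$.

\textbf{Step 1: optimal dual variables.}
We claim that there are $u_1^*,\ldots,u_m^*$ with mean $u^*$ such that $\|u_i^*-u^*\|\le\sigma$ and
\begin{equation}\label{eq:dual}
G_i(w)\ge G_i(p)+\ip{u_i^*}{w-p}\quad\text{for all }w\in\C .
\end{equation}

Let $\Omega$ be the full-measure set on which all $G_i$ are differentiable and $\|\nabla G_i-\nabla G\|\le\sigma$. Consider the limits $(g_1,\ldots,g_m)$ of $(\nabla G_1,\ldots,\nabla G_m)$ along sequences in $\Omega$ tending to $p$. Each limit satisfies $g_i\in\partial G_i(p)$ and $\|g_i-\frac1m\sum_jg_j\|\le\sigma$. These conditions are convex, so they also hold for convex combinations of limits.

By the gradient formula \cite[Theorem 2.5.1]{Clarke}, $\partial G(p)$ is the convex hull of the limits of $\nabla G$ along sequences in $\Omega$ tending to $p$. The gradients are locally bounded, so after passing to a subsequence each such limit is the mean of a limit tuple. Thus every $g\in\partial G(p)$ is the mean of vectors $g_i\in\partial G_i(p)$ with $\|g_i-g\|\le\sigma$.

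Optimality in (\ref{eq:p}) gives $u^*=g+g'$ with $g\in\partial G(p)$ and $g'$ normal to $\C$ at $p$. The vectors $u_i^*=g_i+g'$ prove the claim.

\textbf{Step 2: initialization.}
The function $G_i+\frac\mu2\|\cdot-\theta\|^2$, restricted to $\C$, is $\mu$-strongly convex. It is minimized at $p_i$ and has the subgradient $u_i^*-u^*$ at $p$. Hence $\|p_i-p\|\le\sigma/\mu$, and honest reports lie within $\frac{4\sigma}{3\mu}$ of $p$. Every honest report therefore qualifies in line 2. Any qualifying report is within $\frac{8\sigma}{3\mu}$ of an honest one. So initially
\begin{equation}\label{eq:inv}
\mu\|y_0-p\|\le r .
\end{equation}
If $\alpha\ge\frac25$, then $\kappa=4$ and the algorithm stops here.

Let $\alpha<\frac25$. We show that each pass preserves (\ref{eq:inv}). By (\ref{eq:inv}), $p\in X$ and $\|u_0-u^*\|\le r$. Therefore $u_i^*\in U$ for every $i$, including $i\in\B$.

\textbf{Step 3: honest workers.}
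For $i\in\M$, define the concave function
\[
q_{i,k}(u)=\ip{\hat y_k-p-\eta(u-u_{i,k})}{u-u_i^*}.
\]
Consider one local step, which moves $w$ to $w^+$. The projection in line 13 gives $\ip{\hat y_k-w-\eta(u-u_{i,k})}{u-u_i^*}\ge0$. By (\ref{eq:oracle}), $G_i(p)\ge G_i(w)+\ip{s}{p-w}-\delta$. Adding (\ref{eq:dual}) yields $\ip{s-u_i^*}{w-p}\ge-\delta$. Hence
\[
q_{i,k}(u)\ge\ip{w-p}{u-u_i^*}\ge-\ip{s-u}{w-p}-\delta .
\]
Since $h\|s-u\|^2\le2\delta$, line 15 gives
\[
\|w^+-p\|^2\le\|w-p\|^2-2h\ip{s-u}{w-p}+2h\delta .
\]
Together these imply
\[
h\,q_{i,k}(u)\ge\tfrac12\big(\|w^+-p\|^2-\|w-p\|^2\big)-2h\delta .
\]
The $\delta$-subgradients of $G_i$ are bounded on the compact set $X$, so the local loop ends. Its weights $h/\eta$ sum to one. Thus $u_{i,k+1}\in U$, and honest reports are never replaced. Apply Jensen's inequality within each round and telescope over the pass:
\begin{equation}\label{eq:local}
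\sum_{k=0}^{J-1}q_{i,k}(u_{i,k+1})\ge-\frac{\|y_0-p\|^2}{2\eta}-2J\delta\ge-\frac{r\tau}{\mu}.
\end{equation}

\textbf{Step 4: the server.}
Write $a_k=y_k-p$, $v_k=a_k-a_{k-1}$, and $b_k=(u_{i,k}-u_i^*)_{i\in\M}$. On such tuples, use the inner product $\ip{b}{b'}_\M=\frac1m\sum_{i\in\M}\ip{b_i}{b_i'}$. Put $\bar b=\frac1m\sum_{i\in\M}b_i$, so that $\|\bar b\|\le\|b\|_\M$.

Let $e_k=\frac1m\sum_{i\in\B}(u_{i,k}-u_i^*)$, with the reports taken after screening. Both vectors in each difference lie in $U$, so $\|e_k\|\le2\alpha\tau$. The update in line 20 reads
\begin{equation}\label{eq:server}
\bar b_{k+1}+e_{k+1}+\mu a_{k+1}+v_{k+1}/\eta=0 .
\end{equation}
The quantity $Q_k=\frac1m\sum_{i\in\M}q_{i,k}(u_{i,k+1})$ equals
\[
\ip{a_k+v_k}{\bar b_{k+1}}-\eta\ip{b_{k+1}-b_k}{b_{k+1}}_\M .
\]
Taking the inner product of (\ref{eq:server}) with $a_{k+1}$ gives
\begin{equation}\label{eq:id}
\begin{split}
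&\mu\|a_{k+1}\|^2+\ip{e_{k+1}}{a_{k+1}}+Q_k\\
&\quad=\ip{v_k-v_{k+1}}{\bar b_{k+1}}-\tfrac1\eta\ip{v_{k+1}}{a_{k+1}}\\
&\qquad-\eta\ip{b_{k+1}-b_k}{b_{k+1}}_\M .
\end{split}
\end{equation}
Define
\[
V_k=\frac{\|a_k\|^2+\|v_k\|^2}{2\eta}+\frac\eta2\|b_k\|_\M^2+\ip{v_k}{\bar b_k}\ge0 .
\]
Expanding the last two products in (\ref{eq:id}) into squares shows that its right side equals
\begin{multline*}
V_k-V_{k+1}+\ip{v_k}{\bar b_{k+1}-\bar b_k}\\
-\frac{\|v_k\|^2}{2\eta}-\frac\eta2\|b_{k+1}-b_k\|_\M^2 .
\end{multline*}
By Young's inequality, this is at most $V_k-V_{k+1}$. Moreover, $V_0\le\frac{r^2}{2\eta\mu^2}+\frac{\eta\tau^2}{2}=\frac{r\tau}\mu$. Summing (\ref{eq:id}) and using (\ref{eq:local}),
\[
\mu\sum_{k=1}^J\|a_k\|^2\le2\alpha\tau\sum_{k=1}^J\|a_k\|+\frac{2r\tau}{\mu}.
\]
For $Z=\mu(\frac1J\sum_{k=1}^J\|a_k\|^2)^{1/2}$, the Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:Z}
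Z(Z-2\alpha\tau)\le2r\tau/J .
\end{equation}

\textbf{Step 5: contraction.}
Since $2\alpha(1+\kappa)=\kappa$, we have $2\alpha\tau=\kappa\sigma+2\alpha\zeta\le\kappa\sigma+0.8\zeta$. The new radius $r'=\kappa\sigma+0.9\zeta$ therefore satisfies
\[
r'(r'-2\alpha\tau)\ge(0.9r)(0.1\zeta)\ge2r\tau/J .
\]
The left side of (\ref{eq:Z}) increases for $Z\ge2\alpha\tau$, so $Z\le r'$. The projected average of the $y_k$ is within $Z/\mu$ of $p$. This restores (\ref{eq:inv}) and proves the error bound.

\textbf{Step 6: cost.}
We have $\zeta\le4\sigma$ and $\tau\le5\sigma$, so $J\le119\sigma/\zeta$. The values of $\zeta$ exceed $\eps$ and decrease by the factor $0.9$. Hence the passes take at most $1190\sigma/\eps$ rounds, and the initialization takes one.

In line 1, an objective gap of $\sigma^2/(18\mu)$ suffices. Any $\delta$-gradient $g$ at $\theta$ gives $\frac\mu2\|p_i-\theta\|^2\le\|g\|\|p_i-\theta\|+\delta$, which confines $p_i$ to a known ball. On its intersection with $\C$, $t$ projected subgradient steps give a gap of at most $2\Gamma_0^2/(\mu(t+1))$, where $\Gamma_0$ is the largest subgradient norm encountered \cite{LSB}. With $\delta$-gradients, each subgradient inequality in that proof loses $\delta$, which adds $\delta$ to the gap. We take $\delta=\sigma^2/(36\mu)$.

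Under the additional hypotheses, $p$ and $p_i$ lie within $\Gamma/(L+\mu)$ of $\theta$. Using this ball, $\Gamma_0\le2\Gamma$, and line 1 costs $O(\Gamma^2/\sigma^2)$ steps. During a pass, $\|u\|\le\Gamma+r+\tau$ and $\|s\|\le2\Gamma+2r$, so $\|s-u\|=O(\Gamma)$. A round then takes $1+O(\eta\Gamma^2/\delta)=1+O(J\Gamma^2/\tau^2)$ local steps. Since $J\le24\tau/\zeta$, a pass takes $O(\Gamma^2/\zeta^2)$ steps. These sum to $O(\Gamma^2/\eps^2)$. \hfill$\blacksquare$

\section{Proofs of Lemmas~\ref{lem:reg} and~\ref{lem:desc}}\label{app:lem}
\textbf{Lemma~\ref{lem:reg}.}
The function $\phi_\lambda(\theta;x)+\frac L2\|\theta\|^2$ is a supremum of functions that are jointly convex in $(\theta,\lambda)$, so it is jointly convex. If $z$ is $\delta$-optimal at $(\theta,\lambda)$, then
\begin{equation}\label{eq:joint}
\begin{split}
\phi_{\lambda'}(\theta';x)&\ge f(\theta';z)-\lambda'c(z,x)\\
&\ge\phi_\lambda(\theta;x)-\delta+\ip{\nabla_\theta f(\theta;z)}{\theta'-\theta}\\
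&\quad-(\lambda'-\lambda)c(z,x)-\tfrac L2\|\theta'-\theta\|^2 .
\end{split}
\end{equation}
Averaging over the local samples with $\lambda'=\lambda$ gives (\ref{eq:oracle}). The dissimilarity bound is Assumption 2. \hfill$\blacksquare$

\textbf{Lemma~\ref{lem:desc}.}
Let $W_t=\Phi(p_t)+\frac\ell2\|p_t-\theta_t\|^2$. Testing the minimization that defines $W_{t+1}$ at $p_t$ gives
\[
W_{t+1}\le W_t-\frac\ell2\|p_t-\theta_t\|^2+\frac{\ell r^2}{2\mu^2}.
\]
Since $W_0\le\Phi(\theta_0)$ and $W_K\ge\inf\Phi$, summation proves (\ref{eq:desc}). The last claim follows from $\ell(\theta_t-p_t)\in\partial\Phi(p_t)$ and $\ell\ge2L$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:nc}}\label{app:nc}
Put $E=\kappa\sigma$. By Lemma~\ref{lem:reg} and Theorem~\ref{th:prox}, Lemma~\ref{lem:desc} applies with $r=E+\eps/8$. Since $\bar L/\mu\le1$ and $E\bar L/\mu\le\eps/4$,
\begin{equation}\label{eq:r}
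(1+\bar L/\mu)\,r\le E+\eps/2 .
\end{equation}
In the first case, $S_F(\theta_t)\le(\mu+\bar L)\|\theta_t-p_t\|$. In the smooth case, $\nabla F(p_t)=\ell(\theta_t-p_t)$, so
\[
\|\nabla F(\theta_t)\|\le(\ell+L_F)\|\theta_t-p_t\|=(\mu+\bar L)\|\theta_t-p_t\| .
\]
In both cases $\mu+\bar L\le2\ell$. Multiplying (\ref{eq:desc}) by $(\mu+\bar L)^2$ bounds the required average by
\[
\frac{4(\mu+\bar L)\Delta}{K}+\Big(E+\frac\eps2\Big)^2
\le E\eps+\frac{\eps^2}2+\Big(E+\frac\eps2\Big)^2 ,
\]
which is at most $(E+\eps)^2$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:cvx}}\label{app:cvx}
We argue for any $(0,\sigma)$-regular family on $\C$, since Appendix~\ref{app:hard} needs this generality. Put $r=\kappa\sigma+\eps$. Let $p_t$ be the exact proximal point at step $t$, and set $p_{-1}=\theta^*$. Theorem~\ref{th:prox} and the choice of $\mu_t$ give $\|\theta_t-p_{t-1}\|\le2^{-t}D$ for all $t\ge0$. By the optimality of $p_t$ and the inequality $\ip ab\le\frac14\|a+b\|^2$,
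\begin{align*}
H(p_t)-H(p_{t-1})&\le\mu_t\ip{\theta_t-p_t}{p_t-p_{t-1}}\\
&\le\frac{\mu_t}4\|\theta_t-p_{t-1}\|^2\le\frac{rD}{2^{t+1}} .
\end{align*}
Summing gives $H(p_{K-1})-H(\theta^*)\le rD$.

The proximal map is nonexpansive and fixes $\theta^*$. Hence $\|p_t-\theta^*\|\le\|\theta_t-\theta^*\|$ and $\|\theta_{t+1}-\theta^*\|\le\|\theta_t-\theta^*\|+2^{-t-1}D$. All these points therefore lie in $\C\cap\ball(\theta^*,2D)$, and $H(\theta_K)\le H(p_{K-1})+2^{-K}\Gamma D$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:sc}}\label{app:sc}
Let $\ell=L+\mu$. Strong monotonicity of $\partial F$ gives $\ell\ip{\theta_t-p_t}{p_t-\theta^*}\ge\lambda_F\|p_t-\theta^*\|^2$. Thus $\|p_t-\theta^*\|\le\frac{\ell}{\ell+\lambda_F}\|\theta_t-\theta^*\|$. Since $\ell+\lambda_F=\mu+\bar L$, Theorem~\ref{th:prox} yields, with $r=\kappa\sigma+\eps/8$,
\[
\|\theta_{t+1}-\theta^*\|\le\Big(1-\frac{\lambda_F}{\mu+\bar L}\Big)\|\theta_t-\theta^*\|+\frac r\mu .
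\]
The accumulated error is at most $(1+\bar L/\mu)r/\lambda_F$, and (\ref{eq:r}) completes the proof. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:hard}}\label{app:hard}
By Assumption 4 and (\ref{eq:joint}), the family (\ref{eq:lift}) is $(L,\sigma_\gamma)$-regular with $\sigma_\gamma=(\sigma^2+\gamma^2\omega^2)^{1/2}$. In fact $H+\frac L2\|\theta\|^2$ is jointly convex. Its partial minimum over $\nu$ is therefore convex, so $R$ is $L$-weakly convex.

\textbf{Part (a).}
Put $A=\sqrt{\kappa L\omega\Lambda}$, $\eps'=\eps/8$, and $\gamma=L\Lambda/(A+\eps')$. Let $\theta_{t+1}$ be the model component of $\mathbf{Screen\_Prox}((\theta_t,0),L,\eps')$. The multiplier is thus reset at every step.

Let $(\tilde p,\tilde\nu)$ be the exact target of this call. Let $p_t$ minimize $R+L\|\cdot-\theta_t\|^2$, and let $\nu^*$ attain $R(p_t)=H(p_t,\nu^*)$. The convex function $H+\frac L2\|\theta-\theta_t\|^2$, restricted to $\C$, has the subgradient $(L(\theta_t-p_t),0)$ at $(p_t,\nu^*)$. It has the subgradient $(L(\theta_t-\tilde p),-2L\tilde\nu)$ at $(\tilde p,\tilde\nu)$. Monotonicity gives
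\[
\|\tilde p-p_t\|^2\le2\tilde\nu(\nu^*-\tilde\nu)\le\tfrac12(\nu^*)^2\le(\Lambda/\gamma)^2 .
\]
Since $\kappa\gamma\omega=A^2/(A+\eps')\le A$, Theorem~\ref{th:prox} implies
\[
L\|\theta_{t+1}-p_t\|\le\kappa\sigma_\gamma+\eps'+\frac{L\Lambda}{\gamma}\le\kappa\sigma+2A+\frac\eps4 .
\]
Lemma~\ref{lem:desc}, with $\Phi=R$ and $\mu=L$, now bounds the average of $S_R(\theta_t)^2$ by
\[
\frac{4L\Delta}{K}+\Big(2\kappa\sigma+4A+\frac\eps2\Big)^2\le(2\kappa\sigma+4A+\eps)^2 .
\]
The round count follows from $\sigma_\gamma\le\sigma+8L\omega\Lambda/\eps$.

\textbf{Part (b).}
Take $\gamma^2=\sigma\Lambda/(\omega D)$. Some minimizer of $H$ on $\C$ lies within $D_\gamma=(D^2+\Lambda^2/\gamma^2)^{1/2}$ of $(\theta_0,0)$, and
\[
\sigma_\gamma^2=\frac\sigma D(\sigma D+\omega\Lambda),\qquad D_\gamma^2=\frac D\sigma(\sigma D+\omega\Lambda).
\]
Hence $\sigma_\gamma D_\gamma=\sigma D+\omega\Lambda$. Apply Appendix~\ref{app:cvx} to $H$, starting at $(\theta_0,0)$, with $(\sigma,D,\eps)$ replaced by $(\sigma_\gamma,D_\gamma,\eps\sigma_\gamma/\sigma)$. We have $R(\theta_K)\le H(\theta_K,\nu_K)$ and $\min R=\min_\C H$. The claim follows with $C_0=\Gamma D_\gamma$, where $\Gamma$ is the Lipschitz constant of $H$ on the part of $\C$ within $2D_\gamma$ of that minimizer. \hfill$\blacksquare$

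\section{Proof of Theorem~\ref{th:low}}\label{app:low}
\textbf{Two indistinguishable instances.}
By translation, take $\theta_0=0$. All samples of worker $i$ carry a label $\xi_i\in\R$ that transport cannot change. Fix two disjoint groups of $\alpha m$ workers, and put $\xi_*=\kappa_0/(2\alpha)$. Workers outside the groups have label $0$.

In instance $+$, both groups have label $\xi_*$. The second group is byzantine and follows the protocol as if its label were $-\xi_*$. In instance $-$, both groups have label $-\xi_*$. The first group is byzantine and acts as if its label were $\xi_*$.

The output has the same law in both instances. It therefore suffices to bound from below, for every fixed output, the average of its errors in the two instances. The mean label is $\pm\kappa_0$. Each label is within $1$ of that mean, because $\kappa_0\le1$ and $0\le\xi_*-\kappa_0=\kappa_0\frac{1-2\alpha}{2\alpha}\le1$. In particular, $|\xi_i|\le2$.

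\textbf{Fixed penalty.}
Let $\theta\in\R$ and $f=h(\theta)+\sigma\xi\theta$ with $h$ convex. The loss ignores all movable features. Assumptions 1--3 hold, and $F_\pm(\theta)=h(\theta)\pm e\theta$ with $e=\kappa_0\sigma$.

For $h=\frac a2\theta^2$, the minimizers are $\mp e/a$, and the average distance to them is at least $e/a$. Taking $a=\lambda_F$ proves (\ref{eq:l3}). Moreover,
\[
S_{F_\pm}(\theta)=\frac{2La}{2L+a}\,\Big|\theta\pm\frac ea\Big| ,
\]
whose average is at least $2Le/(2L+a)$. Letting $a\downarrow0$ proves (\ref{eq:l1}).

For $h=e(|\theta|-D)_+$, the minimum of $F_\pm$ is $-eD$, attained at $\mp D$. Since $F_++F_-\ge0$, the average excess is at least $eD$. This proves (\ref{eq:l2}).

\textbf{Prescribed radius.}
Put $e'=\kappa_0\omega$ and $v=\lambda-\lambda_c$. For a second model coordinate $\vartheta$ and a slope $M>0$, define
\[
\Psi_\xi(\vartheta,\lambda)=e'|v-M\vartheta|+2e'(|v|-\Lambda)_++\omega\xi v .
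\]
This is the maximum of finitely many affine functions $a_k(\vartheta)+b_k\lambda$, $k\ge1$, which depend on $\xi$ and have $b_k\le5\omega<\rho$.

Let a sample with label $\xi$ be movable to points $z_k$, with loss $a_k(\vartheta)$ and cost $\rho-b_k>0$. Give the unmoved sample the loss $a_1(\vartheta)-B$. For large $B$, staying is suboptimal for all $\vartheta$ and all $\lambda\le\lambda_c+\Lambda+1$. Then $\lambda\rho+\phi_\lambda$ equals $\Psi_\xi$ in that range and is at least $\Psi_\xi$ beyond it. The $\lambda$-derivatives of the workers differ from their mean by at most $\omega$ in that range, and their $\vartheta$-derivatives agree.

In instance $+$, the worker average of $\Psi_{\xi_i}$ is $\Psi_{\kappa_0}$. As a function of $v$, it is nonincreasing for $v\le-\Lambda$ and nondecreasing for $v\ge-\Lambda$. Instance $-$ is symmetric. So $I$ always contains an optimal multiplier. By linear programming duality, the objective of (\ref{eq:hard}) is
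\[
R_\pm(\vartheta)=e'\big(|M\vartheta\pm\Lambda|-\Lambda\big).
\]
Its minimizer is $\mp\Lambda/M$, and the average excess is at least $e'\Lambda$. Also
\[
S_{R_\pm}(\vartheta)=\min\{e'M,\ 2L|\vartheta\pm\Lambda/M|\}.
\]
The sum of these two values is at least $\min\{e'M,4L\Lambda/M\}$. For $M=2\sqrt{L\Lambda/e'}$, their average is at least $\sqrt{e'L\Lambda}$.

Finally, add $h(\theta)+\sigma\xi\theta$ to every loss. Assumption 4 holds for the model $(\theta,\vartheta)$, and the objective becomes $F_\pm(\theta)+R_\pm(\vartheta)$. The stationarity measure of this sum is at least that of either part, which proves (\ref{eq:l4}).

For (\ref{eq:l5}), take $M>\Lambda/D$ and $h=e(|\theta|-D')_+$ with $D'=(D^2-\Lambda^2/M^2)^{1/2}$. Each instance has a minimizer of norm $D$, and the average excess is at least $eD'+e'\Lambda$. Letting $M\to\infty$ completes the proof. \hfill$\blacksquare$

\end{document}
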